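# THE EFFICIENCY FRONTIER OF ROBUST DESIGNS FOR POLYNOMIAL MODELS WITH MANY FACTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A polynomial of fixed total degree $d\ge1$ in $s$ factors is fitted by least squares to $n$ runs in a cube. The misspecification lies in the unweighted tensor product Sobolev space of order one. We find how efficient one design can be for both variance and worst-case bias when $s\to\infty$, $n/s^d\to\infty$ and $n\le e^{\sqrt s}$. Among designs with variance efficiency at least $(\tau/s)^d$, where $\tau\le s$ and $\tau\to\infty$, the best bias efficiency is $(13/16)^{(1+o(1))\tau}$. Consequently, the best efficiency that can be guaranteed for all weightings of variance and bias is asymptotic to $\{d\log s/(s\log(16/13))\}^d$. In this range all-bias designs gather near the centre of the cube and have variance efficiency $O(s^{-d})$. For $n\ge(6/5)^s$ their variance efficiency tends to $3^{-d}$.

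*Key words and phrases:* All-bias designs, maximin efficiency, model-robust designs, reproducing kernel Hilbert spaces, Schur product theorem.

## 1. Introduction

We study the choice of $n$ points $\boldsymbol x_i$ in $\mathcal X=[-\frac12,\frac12]^s$ for the model

$$y_i=\boldsymbol\theta^\top\boldsymbol g(\boldsymbol x_i)+h(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with independent errors of mean zero and equal variance. The regressors span the space $\mathcal V$ of polynomials of total degree at most $d$. We take them to be the $p=\binom{s+d}{d}$ orthonormal Legendre products $\Phi_\alpha$, $|\alpha|\le d$. The unknown function $h$ lies in $\mathcal H=\{h\in\mathcal F:\int h\boldsymbol g\,d\boldsymbol x=\boldsymbol 0\}$. Here $\mathcal F$ is the $s$-fold tensor power of the Sobolev space with squared norm $(\int f)^2+\int (f')^2$. Its reproducing kernel is

$$K_0(\boldsymbol x,\boldsymbol w)=\prod_{k=1}^sK_1(x_k,w_k),\qquad K_1(x,w)=\frac{13}{12}+\frac{x^2+w^2-|x-w|}{2}.\tag{1.2}$$

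Up to a translation of the cube, this is the space used in all the examples of Yue and Hickernell (1999).

For a design $\xi_n$, let $\boldsymbol X$ be the design matrix, let $\boldsymbol M=\boldsymbol X^\top\boldsymbol X$ be nonsingular, and let $\boldsymbol h$ be the vector of the $h(\boldsymbol x_i)$. Yue and Hickernell (1999) derived the criterion $J=rJ_{\rm v}+(1-r)J_{\rm b}$, where

$$J_{\rm v}=\operatorname{tr}\boldsymbol M^{-1},\qquad J_{\rm b}=\sup_{h\in\mathcal H,\ \|h\|\le1}|\boldsymbol M^{-1}\boldsymbol X^\top\boldsymbol h|^2=\lambda_{\max}(\boldsymbol M^{-1}\boldsymbol X^\top\boldsymbol K\boldsymbol X\boldsymbol M^{-1}).\tag{1.3}$$

The matrix $\boldsymbol K$ holds the values at the design points of the reproducing kernel $K$ of $\mathcal H$. The weight $r\in[0,1]$ depends on the unknown size of $h$ relative to the noise. The efficiency $\mathrm{Eff}(\xi_n;r)$ is the infimum of $J$ over $n$-run designs divided by its value at $\xi_n$. Write $e_{\rm v}=\mathrm{Eff}(\xi_n;1)$ and $e_{\rm b}=\mathrm{Eff}(\xi_n;0)$. A design is all-variance if $e_{\rm v}=1$ and all-bias if $e_{\rm b}=1$.

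In their computations, with $s\le4$, all-bias designs were evenly spread and kept a moderate variance efficiency, which declined with $s$. They left open how the efficiencies depend on $n$, $d$ and $s$. We show that when $s$ is large and $n\ge80p$ is subexponential in $s$, no design is efficient for both purposes. When $n/p\to\infty$ and $n\le e^{\sqrt s}$, we determine the trade-off with its leading constant.

The conflict between variance and bias goes back to Box and Draper (1959). Hickernell and Liu (2002) showed that designs of small discrepancy limit aliasing, and so combine efficiency with robustness. Wiens (2025) showed, for a different class of departures, that minimax designs minimize the variance under a bound on the bias. We know of no earlier determination of this trade-off as the dimension grows. For the location model, Matoušek (1998) and Zhou, Fang and Ning (2013) observed that $L_2$ discrepancies can favour clustered points in high dimensions.

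For the location model, a lower bound follows by discarding the positive off-diagonal entries of the kernel matrix (Sloan and Woźniakowski (1998)). Regression weights have both signs, so cancellation must be controlled. Vybíral (2020) proved that the entrywise square of a positive semidefinite $n\times n$ matrix with diagonal $\boldsymbol a$ dominates $\boldsymbol a\boldsymbol a^\top/n$. Hinrichs, Krieg, Novak and Vybíral (2021) used this to treat a single integral with arbitrary weights. For the present space, their Corollary 11 shows that order $(1+1/(2\pi^2))^s$ points are needed. Theorem 1 below extends this method to all $p$ coefficients at once. It gives the sharp base $13/12$, the sharp factor $s^d$, and the cost of moving a run away from the centre.

Throughout, $d\ge1$ is fixed, $c$ and $C$ denote positive constants depending only on $d$, and $s$ exceeds a constant depending only on $d$. We put

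$$\kappa=\frac{13}{12},\qquad\beta=\frac{16}{13},\qquad p_1=\binom sd,\qquad v_0=\frac{p_1}{3^dn},\qquad b_0=\frac{\kappa^ss^d}{n}.$$

Thus $K_1(0,0)=\kappa$ and $K_1(\frac12,\frac12)=\kappa\beta$. Also $p-p_1\le Cp_1/s$. The matrix with entries $K_0(\boldsymbol x_i,\boldsymbol x_j)$ is $\boldsymbol K_0$, and $\boldsymbol K\preceq\boldsymbol K_0$ because $\mathcal H$ is a subspace of $\mathcal F$. The Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_{\rm F}$.

## 2. Development of the Lower Bound

We begin with an inequality for the kernel. For $0<\varepsilon\le1$ define

$$\varphi(x)=(1-\varepsilon)\sqrt{\kappa+x^2}+\varepsilon\sqrt\kappa,\qquad\psi_\varepsilon(\boldsymbol x)=\prod_{k=1}^s\varphi(x_k).$$

By concavity, $1+x^2/\kappa\ge\beta^{4x^2}$ for $|x|\le\frac12$. The weighted arithmetic-geometric mean inequality then gives

$$\psi_\varepsilon(\boldsymbol x)\ge\kappa^{s/2}\beta^{2(1-\varepsilon)|\boldsymbol x|^2},\tag{2.1}$$

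with equality when $\varepsilon=1$.

**Theorem 1.** *For any points $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathcal X$, any $0<\varepsilon\le1$ and any vectors $\boldsymbol c_\alpha\in\mathbb R^n$, $|\alpha|\le d$,*

$$\Big(\sum_{|\alpha|\le d}\sum_{i=1}^nc_{\alpha i}\,\boldsymbol x_i^\alpha\,\psi_\varepsilon(\boldsymbol x_i)\Big)^2\le Cn\varepsilon^{-d}\sum_{|\alpha|\le d}\boldsymbol c_\alpha^\top\boldsymbol K_0\boldsymbol c_\alpha.\tag{2.2}$$

**Proof.** We first represent $R=\sqrt{K_1}$ as an inner product. For $x\le w$,

$$K_1(x,w)=\tfrac56+\tfrac12(\tfrac12+x)^2+\tfrac12(\tfrac12-w)^2.$$

The two bracketed numbers are nonnegative and have sum at most one. Hence $\frac56\le K_1\le\frac43$, and off the diagonal

$$|\partial_x\partial_wR|=\frac{|\partial_xK_1\,\partial_wK_1|}{4R^3}\le\frac1{12}.$$

As $w$ increases through $x$, the derivative $\partial_xR$ jumps by $1/(2R(x,x))\ge\sqrt3/4$. Let $e(x)=R(x,0)/\kappa^{1/4}$. Then

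$$\int(e')^2\le\frac3{10}\int(\tfrac12-|x|)^2dx=\frac1{40}.$$

Let $T$ be the operator on $L_2[-\frac12,\frac12]$ that is the sum of multiplication by $1/(2R(x,x))$ and the integral operator whose kernel is $\partial_x\partial_wR-e'(x)e'(w)$ off the diagonal. It is bounded and self-adjoint, and

$$T\succeq\Big(\frac{\sqrt3}4-\frac1{12}-\frac1{40}\Big)I\succeq\frac3{10}I.$$

Define $\iota_x\in L_2$ by $\int f\iota_x=\int_0^xf$. The function $R(x,w)-e(x)e(w)$ vanishes when either argument is zero. Integrating its mixed derivative, including the jump, shows that it equals $\langle T\iota_x,\iota_w\rangle$. So the vectors $v(x)=(e(x),T^{1/2}\iota_x)$ in $\mathcal E=\mathbb R\oplus L_2$ satisfy

$$\langle v(x),v(w)\rangle=R(x,w).$$

A Lipschitz function $f$ with $f(0)=0$ has the representation $f(x)=\langle(0,T^{-1/2}f'),v(x)\rangle$, by a vector of squared norm at most $\frac{10}3\int(f')^2$. Subtracting a multiple of $e$, we see that every Lipschitz $f$ is represented by a vector of norm at most $C(|f(0)|+\|f'\|_2)$.

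Put $D(x)=R(x,x)+\sqrt\kappa\ge2$ and $\phi(x)=x/\sqrt{D(x)}$. Then $\phi^2=R(x,x)-\sqrt\kappa$ and

$$0<\phi'=D^{-1/2}\Big(1-\frac{x^2}{2R(x,x)D}\Big)\le2^{-1/2}.$$

Thus $\phi$ is represented by a vector $a$ with $\|a\|^2\le5/3$. For $1\le j\le d$, the function $x^{j-1}\varphi\sqrt D$ is represented by a vector $a_j$ with $\|a_j\|\le C$, uniformly in $\varepsilon$. Define operators on $\mathcal E$ by

$$By=\langle a,y\rangle a,\qquad A_0=I-\varepsilon B,\qquad A_jy=\langle a,y\rangle a_j\quad(1\le j\le d).$$

By construction,

$$\langle A_jv(x),v(x)\rangle=x^j\varphi(x),\qquad0\le j\le d.\tag{2.3}$$

Moreover $A_0^*A_0=I-\varepsilon(2-\varepsilon\|a\|^2)B\preceq I-\varepsilon B/3$, and $A_j^*A_j=\|a_j\|^2B$ for $j\ge1$. For a suitable $\gamma=c\varepsilon\le1$ we therefore have

$$0\preceq A_0^*A_0+\gamma\sum_{j=1}^dA_j^*A_j\preceq I.$$

Take the $s$-fold tensor power and write $A_\alpha=\bigotimes_kA_{\alpha_k}$. All terms in the expansion are positive semidefinite, and those with $|\alpha|\le d$ have coefficient at least $\gamma^d$. Hence

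$$\sum_{|\alpha|\le d}A_\alpha^*A_\alpha\preceq\gamma^{-d}I.\tag{2.4}$$

Let $V_i=\bigotimes_kv(x_{ik})$, and let $P$ be the orthogonal projection onto the span of $V_1,\dots,V_n$. Put $Y_\alpha=\sum_ic_{\alpha i}\langle V_i,\cdot\rangle V_i$. Since $\langle V_i,V_j\rangle^2=K_0(\boldsymbol x_i,\boldsymbol x_j)$, we have $\|Y_\alpha\|_{\rm F}^2=\boldsymbol c_\alpha^\top\boldsymbol K_0\boldsymbol c_\alpha$. By (2.3), the double sum in (2.2) is $\sum_\alpha\operatorname{tr}(A_\alpha PY_\alpha)$. By (2.4), $\sum_\alpha\|A_\alpha P\|_{\rm F}^2\le\gamma^{-d}n$. The Cauchy–Schwarz inequality gives (2.2). ∎

**Remark 1.** For the single operator $I$, the last paragraph is the trace proof of Vybíral's inequality; see Khare (2021). A related bound for the magnitude of a metric space is due to Asao and Gomi (2025). The additional ingredient here is a family of operators satisfying (2.3) for which the bound (2.4) does not grow with $s$.

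A small variance forces part of the leverage onto runs far from the centre, where $\psi_\varepsilon$ is large. This leads to the main lower bound.

**Theorem 2.** *Let $n\le\kappa^s$. Every design has $J_{\rm v}\ge v_0$ and $J_{\rm b}\ge cb_0$. If $J_{\rm v}\le v_0(s/\tau)^d$ for a real number $\tau\ge1$, then*

$$J_{\rm b}\ge c\,b_0\,\tau^{-d-2}\beta^\tau.\tag{2.5}$$

**Proof.** Let $\boldsymbol W=\boldsymbol X\boldsymbol M^{-1}$, and let

$$J_0=\lambda_{\max}(\boldsymbol W^\top\boldsymbol K_0\boldsymbol W)=\sup_{f\in\mathcal F,\ \|f\|\le1}|\boldsymbol W^\top\boldsymbol f|^2.$$

We first compare $J_0$ with $J_{\rm b}$. The Poincaré inequality, applied in each factor, gives $\|f\|_2\le\|f\|$. Conversely, $\|q\|\le C\|q\|_2$ for $q\in\mathcal V$. To see this, group the $\Phi_\alpha$ by the support of $\alpha$. Different groups are orthogonal in both inner products, and each consists of polynomials of degree at most $d$ in at most $d$ variables.

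Thus any $f$ with $\|f\|\le1$ splits as $q+h$ with $q\in\mathcal V$, $h\in\mathcal H$, $\|q\|_2\le1$ and $\|h\|\le C$. Least squares reproduces $q$, so

$$J_0\le2+CJ_{\rm b}.\tag{2.6}$$

Write $\boldsymbol g(\boldsymbol x)=\boldsymbol U(\boldsymbol x^\alpha)_{|\alpha|\le d}$. Each $\Phi_\alpha$ has a bounded number of monomials, with bounded coefficients, so $\|\boldsymbol U\|_{\rm F}^2\le Cp$. Apply Theorem 1 to the columns $\boldsymbol c_\alpha$ of $\boldsymbol W\boldsymbol U$. The sum on the right of (2.2) is at most $CpJ_0$. On the left,

$$\sum_\alpha c_{\alpha i}\boldsymbol x_i^\alpha=\boldsymbol g(\boldsymbol x_i)^\top\boldsymbol M^{-1}\boldsymbol g(\boldsymbol x_i)=\ell_i$$

is the leverage of run $i$. The $\ell_i$ are nonnegative and sum to $p$.

Taking $\varepsilon=1$ gives $J_0\ge cb_0\ge cs^d\ge4$. By (2.6), it follows that $J_{\rm b}\ge cJ_0\ge cb_0$. For general $\varepsilon$, (2.1) now gives

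$$J_{\rm b}\ge c\,b_0\,\varepsilon^d\Big(\frac1p\sum_{i=1}^n\ell_i\,\beta^{2(1-\varepsilon)|\boldsymbol x_i|^2}\Big)^2.\tag{2.7}$$

It remains to locate the leverage. Partition $\boldsymbol X=(\boldsymbol X_1,\boldsymbol X_2)$, where $\boldsymbol X_1$ holds the $p_1$ regressors $12^{d/2}\prod_{k\in u}x_k$ with $|u|=d$. Partition $\boldsymbol W$ in the same way. Let $\boldsymbol\Delta$ be the diagonal zero-one matrix selecting the runs with $4|\boldsymbol x_i|^2\le\rho$. Maclaurin's inequality for elementary symmetric functions gives

$$\|\boldsymbol\Delta\boldsymbol X_1\|_{\rm F}^2\le np_1(3\rho/s)^d.$$

Let $\boldsymbol H=\boldsymbol X\boldsymbol W^\top$ be the hat matrix, and let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\boldsymbol W_2$. The matrix $\boldsymbol\Delta\boldsymbol H$ is a contraction, $\boldsymbol\Pi$ has rank $p-p_1$, and $\|\boldsymbol W\|_{\rm F}^2=J_{\rm v}$. Therefore

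$$\operatorname{tr}(\boldsymbol\Delta\boldsymbol H)=\operatorname{tr}(\boldsymbol\Delta\boldsymbol H\boldsymbol\Pi)+\operatorname{tr}\{\boldsymbol\Delta\boldsymbol X_1\boldsymbol W_1^\top(\boldsymbol I-\boldsymbol\Pi)\}\le p-p_1+\{np_1(3\rho/s)^dJ_{\rm v}\}^{1/2}.$$

Equivalently,

$$\sum_{i:\ 4|\boldsymbol x_i|^2>\rho}\ell_i\ge p_1\Big[1-\Big\{\Big(\frac\rho s\Big)^d\frac{J_{\rm v}}{v_0}\Big\}^{1/2}\Big].\tag{2.8}$$

For $\rho=s$ the left side is zero, so $J_{\rm v}\ge v_0$.

If $J_{\rm v}\le v_0(s/\tau)^d$, take $\rho=\tau-1$. The right side of (2.8) is then at least $p_1/(2\tau)$. With $\varepsilon=1/\tau$, every run counted in (2.8) has $2(1-\varepsilon)|\boldsymbol x_i|^2\ge(\tau-2)/2$. Substitution in (2.7) proves (2.5). ∎

**Remark 2.** For $\varepsilon=1$ the function $\psi_\varepsilon$ is constant, and the argument uses only $\boldsymbol W^\top\boldsymbol X=\boldsymbol I$. So for $n\le\kappa^s$, every linear estimator that is unbiased when $h=0$ has worst-case squared bias at least $cb_0$. This includes generalized least squares.

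## 3. Construction of Designs and Their Efficiencies

The bound (2.5) is nearly attained by designs in which a typical run has $\tau$ factors at their extreme levels and the others near the centre. This is the pattern of Box and Behnken (1960). Moving the central levels slightly away from zero makes $\boldsymbol K_0$ nearly diagonal. Small random displacements are also used in robust design by Wiens (2024).

We need the following selection result of Allen-Zhu, Li, Singh and Wang (2021); see Section 2 and display (2.2) of the arXiv version. Suppose that $\boldsymbol z_1,\dots,\boldsymbol z_N\in\mathbb R^p$, $0<\eta\le1/3$ and $5p/\eta^2\le n\le N$. Then there is a set $\mathcal I$ of $n$ distinct indices with

$$\frac1n\sum_{i\in\mathcal I}\boldsymbol z_i\boldsymbol z_i^\top\succeq\frac{1-3\eta}N\sum_{i=1}^N\boldsymbol z_i\boldsymbol z_i^\top.\tag{3.1}$$

**Theorem 3.** *Let $80p\le n\le e^{s/1000}$. For every integer $\tau$ with $2d\le\tau\le s$ there is an $n$-run design such that*

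$$J_{\rm v}\le\big(1+C\tau^{-1/2}+C\sqrt{p/n}\big)\,v_0\,(s/\tau)^d,\qquad J_{\rm b}\le C\,b_0\,\beta^\tau e^{C(\log n)^2/s}.\tag{3.2}$$

**Proof.** Put $t=48(\log n)/s<1/4$ and $L=\lfloor\tau/(2d)\rfloor\ge\tau/(4d)$. We define two probability measures on $\mathcal X$. Each first draws a set $S\subseteq\{1,\dots,s\}$ and then draws the coordinates independently. Outside $S$ they are $\pm t$ with equal probabilities.

- Under $\nu_1$, $S$ is a uniformly chosen set of size $\tau$. The coordinates in $S$ are $\pm\frac12$ with equal probabilities.
- Under $\nu_2$, the size of $S$ is uniform on $\{dL,(d+1)L,\dots,2dL\}$, and $S$ is uniform given its size. The coordinates in $S$ are uniform on $[-\frac12,\frac12]$.

We claim that

$$\int q^2d\nu_2\ge(d+1)^{-2}(L/s)^d\int q^2d\boldsymbol x,\qquad q\in\mathcal V.\tag{3.3}$$

Both measures in (3.3) are invariant under sign changes, so polynomials with different parity patterns are orthogonal. We may thus assume that $q=Q(x_1^2,\dots,x_s^2)\prod_{k\in u}x_k$, where $\deg Q\le m$ and $|u|+2m\le d$.

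We use the symmetrization argument of Minsky and Papert (1969). Fix $\boldsymbol x$. For $S\supseteq u$, let $Q_S$ be the value of $Q$ after $x_k^2$ is replaced by $t^2$ for all $k\notin S$. This is a polynomial of degree at most $m$ in the indicators of $k\in S$, $k\notin u$. Over the sets $S\supseteq u$ of size $j$, a product of $l$ distinct indicators has average $\binom{j-|u|}l/\binom{s-|u|}l$. Hence the average $\bar Q(j)$ of $Q_S$ is a polynomial in $j$ of degree at most $m$, and $\bar Q(s)=Q$.

Lagrange interpolation at $j=dL,(d+1)L,\dots,(d+m)L$ gives

$$Q^2\le(d+1)(s/L)^{2m}\sum_j\bar Q(j)^2.$$

Multiply by $\prod_{k\in u}x_k^2$, apply Jensen's inequality and integrate over $\boldsymbol x$. This yields

$$\int q^2d\boldsymbol x\le(d+1)(s/L)^{2m}\sum_jE_{\nu_2}\big(q^2\,\big|\,|S|=j,\ S\supseteq u\big).$$

The conditioning events are disjoint. Since $j-d+1\ge L$, each has probability at least $(L/s)^{|u|}/(d+1)$. This proves (3.3).

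Let $\nu=(1-\tau^{-1/2})\nu_1+\tau^{-1/2}\nu_2$ and $\boldsymbol M_\nu=\int\boldsymbol g\boldsymbol g^\top d\nu$. By (3.3),

$$\lambda_{\max}(\boldsymbol M_\nu^{-1})\le C\tau^{1/2}(s/\tau)^d\le Cs^d.\tag{3.4}$$

By parity, each regressor $12^{d/2}\prod_{k\in u}x_k$ with $|u|=d$ is orthogonal under $\nu$ to all other regressors. Its second moment is at least $(1-\tau^{-1/2})3^d\{(\tau-d)/s\}^d$. Using (3.4) for the remaining $p-p_1\le Cp_1/s$ regressors, we obtain

$$\operatorname{tr}\boldsymbol M_\nu^{-1}\le(1+C\tau^{-1/2})\,p_13^{-d}(s/\tau)^d.\tag{3.5}$$

Now draw $N=n^4$ independent points from $\nu$, and put $\eta=\sqrt{5p/n}\le1/4$. The vector $\boldsymbol z=\boldsymbol M_\nu^{-1/2}\boldsymbol g(\boldsymbol x)$ has $E|\boldsymbol z|^2=p$. It also has $|\boldsymbol z|^2\le Cs^{2d}$, by (3.4) and the bound $|\boldsymbol g|^2\le Cp$. Hence

$$E\Big\|\frac1N\sum_{i=1}^N\boldsymbol z_i\boldsymbol z_i^\top-\boldsymbol I\Big\|_{\rm F}^2\le\frac{Cs^{3d}}N\le\frac Cn.$$

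So $N^{-1}\sum\boldsymbol z_i\boldsymbol z_i^\top\succeq(1-\eta)\boldsymbol I$ with probability at least $1-C/p$.

Say that a coordinate separates two points if their entries have opposite signs and both have modulus at least $t$. Condition on the mixture components and the sets $S$ of two sampled points. The coordinates then separate them independently, each with probability at least $1/8$. By Chernoff's bound, all pairs have at least $s/16$ separating coordinates, except with probability at most $N^2e^{-s/64}=o(1)$. Fix a sample for which both events hold.

Every sampled point has $K_0(\boldsymbol x,\boldsymbol x)\le\Lambda=\kappa^s\beta^\tau e^{st^2}$. In every coordinate, $0<K_1(x,w)\le\{K_1(x,x)K_1(w,w)\}^{1/2}$. In a separating coordinate,

$$K_1(x,w)\le\kappa-t/2\le e^{-t/3}\{K_1(x,x)K_1(w,w)\}^{1/2}.$$

Thus $0<K_0(\boldsymbol x,\boldsymbol w)\le\Lambda e^{-st/48}=\Lambda/n$ for distinct sampled points.

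Select $n$ points by (3.1). The resulting design has $\boldsymbol M\succeq(1-\eta)(1-3\eta)n\boldsymbol M_\nu$, and (3.5) gives the bound on $J_{\rm v}$. The row sums of $\boldsymbol K_0$ are at most $2\Lambda$. Hence $J_{\rm b}\le2\Lambda\,\lambda_{\max}(\boldsymbol M^{-1})\le C\Lambda s^d/n$ by (3.4). ∎

Let $J_{\rm v}^*$ and $J_{\rm b}^*$ be the infima over $n$-run designs. Theorem 2, together with Theorem 3 for $\tau=s$ and $\tau=2d$, gives

$$1\le J_{\rm v}^*/v_0\le1+Cs^{-1/2}+C\sqrt{p/n},\qquad c\le J_{\rm b}^*/b_0\le Ce^{C(\log n)^2/s}\tag{3.6}$$

for $80p\le n\le e^{s/1000}$. In particular, $J_{\rm b}^*$ has exact order $(13/12)^ss^d/n$ for $80p\le n\le e^{\sqrt s}$. We can now compare every design with both optima.

**Theorem 4.** (i) *If $80p\le n\le e^{s/1000}$, every design satisfies*

$$e_{\rm v}\le C\Big\{\frac{1+\log(1/e_{\rm b})}s+\Big(\frac{\log n}s\Big)^2\Big\}^d,\qquad\frac1n\sum_{i=1}^n|\boldsymbol x_i|^2\le C\Big\{\log\frac s{e_{\rm b}}+\frac{(\log n)^2}s\Big\}.\tag{3.7}$$

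(ii) *Let $s\to\infty$, with $n/p\to\infty$ and $n\le e^{\sqrt s}$. If $\tau\le s$ and $\tau\to\infty$, then*

$$\sup\{e_{\rm b}(\xi_n):\ e_{\rm v}(\xi_n)\ge(\tau/s)^d\}=(13/16)^{(1+o(1))\tau}.\tag{3.8}$$

(iii) *Under the conditions on $s$ and $n$ in* (ii),

$$\sup_{\xi_n}\ \min_{0\le r\le1}\mathrm{Eff}(\xi_n;r)=(1+o(1))\Big\{\frac{d\log s}{s\log(16/13)}\Big\}^d.\tag{3.9}$$

**Proof.** For a given design put $\tau_\xi=s(v_0/J_{\rm v})^{1/d}$, so that $e_{\rm v}=(J_{\rm v}^*/v_0)(\tau_\xi/s)^d$. If $\tau_\xi\ge1$, then (2.5) and (3.6) give

$$e_{\rm b}\le Ce^{C(\log n)^2/s}\,\tau_\xi^{d+2}\beta^{-\tau_\xi}.\tag{3.10}$$

In all cases, therefore, $\tau_\xi\le C\{1+\log(1/e_{\rm b})+(\log n)^2/s\}$. This is the first bound in (3.7).

Since the model has an intercept, $\ell_i\ge1/n$. Inequality (2.7) with $\varepsilon=1/2$ and Jensen's inequality give $J_{\rm b}\ge cb_0p^{-2}\beta^{2\sum_i|\boldsymbol x_i|^2/n}$. Comparison with (3.6) proves the second bound.

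Under the conditions of (ii), $J_{\rm v}^*\sim v_0$ and $J_{\rm b}^*$ has order $b_0$. A design with $e_{\rm v}\ge(\tau/s)^d$ has $\tau_\xi\ge(1-o(1))\tau$, so (3.10) gives the upper bound in (3.8).

For the lower bound, fix $0<\delta<1$ and let $\tau'=\lceil(1+\delta)\tau\rceil$. If $\tau'\le s$, use Theorem 3 with $\tau'$. For large $s$ the design has $e_{\rm v}\ge(\tau/s)^d$ and $e_{\rm b}\ge c\beta^{-\tau'}$. Otherwise $s<(1+\delta)\tau$, and we use an all-variance design, which exists by compactness. It has $e_{\rm v}=1$ and

$$J_{\rm b}\le J_{\rm v}\operatorname{tr}\boldsymbol K_0\le Cn\beta^sb_0\le Ce^{\sqrt s}\beta^sb_0.\tag{3.11}$$

In both cases $e_{\rm b}\ge\beta^{-(1+2\delta)\tau}$ for large $s$. This proves (ii).

For (iii), the infimum of $J$ is at least $rJ_{\rm v}^*+(1-r)J_{\rm b}^*$, so $\min_r\mathrm{Eff}(\xi_n;r)=\min(e_{\rm v},e_{\rm b})$. Apply (3.8) with $\tau_\pm=(1\pm\delta)d\log s/\log\beta$. Its right side becomes $s^{-d(1\pm\delta)+o(1)}$. For large $s$ this is below $(\tau_+/s)^d$ with the upper sign and above $(\tau_-/s)^d$ with the lower sign. Hence the left side of (3.9) lies between $(\tau_-/s)^d$ and $(\tau_+/s)^d$. Letting $\delta\to0$ completes the proof. ∎

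By (3.7), $\min(e_{\rm v},e_{\rm b})\to0$ uniformly over designs whenever $n\ge80p$ and $\log n=o(s)$. With exponentially many runs, all-bias designs regain a variance efficiency that is bounded away from zero.

**Theorem 5.** *Let $s\to\infty$ and $n\ge(6/5)^s$. Then $e_{\rm v}\to3^{-d}$, uniformly over designs with $e_{\rm b}\ge1/2$.*

**Proof.** Consider $n$ independent uniform points. Since $K(\cdot,\boldsymbol w)\in\mathcal H$, only diagonal terms contribute to

$$E\operatorname{tr}(\boldsymbol X^\top\boldsymbol K\boldsymbol X)=n\int|\boldsymbol g(\boldsymbol x)|^2K(\boldsymbol x,\boldsymbol x)\,d\boldsymbol x\le Cnp(7/6)^s.$$

Also $E\|\boldsymbol M/n-\boldsymbol I\|_{\rm F}^2\le Cp^2/n$. Markov's inequality gives $J_{\rm b}^*\le Cp(7/6)^s/n\le Cp(35/36)^s$.

Take any design with $e_{\rm b}\ge1/2$. Then $\delta=p\sqrt{J_{\rm b}}$ is exponentially small in $s$. Write $\xi(f)=n^{-1}\sum_if(\boldsymbol x_i)$. Since $\lambda_{\max}(\boldsymbol M/n)\le Cp$, (1.3) implies

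$$|\xi(\boldsymbol gh)|\le C\delta\|h\|,\qquad h\in\mathcal H.\tag{3.12}$$

We show that $|\xi(\Phi_\alpha)|\le C\delta$ for $1\le|\alpha|\le3d$. For $|\alpha|>d$, this is (3.12) with $h=\Phi_\alpha$ and the constant regressor.

For $1\le|\alpha|\le d$, use downward induction. Choose $k$ with $\alpha_k=0$, and let $q$ be the normalized Legendre polynomial of degree $d$ in $x_k$. Then $q$ is a regressor and $q\Phi_\alpha\in\mathcal H$, so $|\xi(q^2\Phi_\alpha)|\le C\delta$. The difference $q^2\Phi_\alpha-\Phi_\alpha$ is a combination, with bounded coefficients, of at most $2d$ Legendre products with degrees in $(|\alpha|,3d]$. This completes the induction.

Every entry of $\boldsymbol M/n-\boldsymbol I$ is therefore $O(\delta)$. Since $p\delta\to0$, we get $J_{\rm v}\sim p/n\sim3^dv_0$.

Finally, $J_{\rm v}^*\sim v_0$. The lower bound follows from (2.8), whose proof holds for all $n$. For the upper bound, replicate the design of Theorem 3 with $\tau=s$ and $s^{d+1}$ runs, and place the leftover runs arbitrarily. ∎

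## 4. Illustrative Examples

In these examples $s\to\infty$, $n/p\to\infty$ and $n\le e^{\sqrt s}$, unless stated otherwise.

**Example 1.** *First-degree model.* By (3.7), an all-bias design has $e_{\rm v}=O(1/s)$. The mean squared distance of its runs from the centre is $O(\log s)$, against $s/12$ for the uniform distribution. The best guaranteed efficiency is asymptotic to $a(\log s)/s$, where $a=1/\log(16/13)\approx4.82$. It is approached by the designs of Theorem 3 with $\tau$ close to $a\log s$. For $n\ge(6/5)^s$, the variance efficiency of an all-bias design tends to $1/3$.

**Example 2.** *Second-degree model.* An all-bias design has $e_{\rm v}=O(s^{-2})$. The best guaranteed efficiency is asymptotic to $(2a\log s/s)^2$, with $\tau$ close to $2a\log s$. For $n\ge(6/5)^s$, the variance efficiency of an all-bias design tends to $1/9$.

**Example 3.** *All-variance and evenly spread designs.* For every $d$, (3.10) and (3.11) show that each all-variance design has $e_{\rm b}=(13/16)^{(1+o(1))s}$. A Latin hypercube design with midpoint levels has $n^{-1}\sum_i|\boldsymbol x_i|^2=s(1-n^{-2})/12$. By (3.7), it has $e_{\rm b}\le e^{-cs}$, however its columns are permuted. Both kinds of design therefore fall short of (3.9) by an exponential factor.

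## 5. Summary

For polynomial models of fixed degree and the Sobolev class (1.2), we have found the asymptotic trade-off between variance efficiency and bias efficiency when $n/p\to\infty$ and $n\le e^{\sqrt s}$. Setting $\tau$ factors per run at extreme levels yields variance efficiency about $(\tau/s)^d$ and multiplies the bias discrepancy by about $(16/13)^\tau$. No design improves on this exponential rate. Balancing the two effects gives the maximin efficiency (3.9), including its constant.

The order $s^{-d}$ in the upper bound on $e_{\rm v}$ for all-bias designs is attained by designs with $e_{\rm b}\ge c$, on taking $\tau=2d$ in Theorem 3. We have not shown that exact minimizers of $J_{\rm b}$ attain it. For $e^{\sqrt s}<n\le e^{s/1000}$ we have the bounds (3.7), but have not shown them to be sharp. The constants in the proofs are large, so the results give no numerical guidance for a small number of factors. Smoother classes and classes with unequal factor weights remain open.
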